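# Tight Bounds for Redundancy and Representative Tables in Temporal and Spatial Reasoning

Claude

*Autonomous unpublished manuscript*

## Abstract

The *region connection calculus* RCC-8 can be solved by dynamic programming (DP) over orders of its $n$ variables. For each set of variables one keeps a table of orders that is *representative*: every way of completing a solution remains available. Lagerkvist, Groven, and Eriksson (2026) proposed such an algorithm and stated bounds of $(cn/\log n)^n$ for time and $(cn/\log n)^{n/2}$ for space. We prove, unconditionally, that the optimal worst-case size of representative tables is $(\Theta(n/\log n))^n$. Thus this method cannot improve their time bound beyond the constant $c$, and it cannot attain their space bound, which exposes a gap in their analysis. Our upper bound concerns the size of the tables, not the time needed to compute them. Tables that are not representative still need size $(\Omega(n/\log^2 n))^n$, provided that pruning ignores the constraints between unplaced variables. We also determine the four non-redundancy values left open in the same paper. Three of them equal $\lfloor n^2/3\rfloor$.

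## 1 Introduction

Qualitative reasoning describes time and space through relations rather than coordinates. Its two best-known formalisms are *Allen's interval algebra* (IA) (Allen, 1983) and the *region connection calculus* (RCC) (Randell, Cui, & Cohn, 1992). Both have NP-hard consistency problems over infinite domains, and their exact algorithms search through *orders*. For RCC-8, enumerating all orders takes $\mathcal O^*((0.531n)^n)$ time (Jonsson, Lagerkvist, & Osipov, 2021). For IA, dynamic programming gives $\mathcal O^*((cn/\log n)^n)$ (Eriksson & Lagerkvist, 2023).

Lagerkvist, Groven, and Eriksson (2026), henceforth LGE, examined two routes towards single exponential time: removing redundant constraints, and DP. In this paper we ask how far these routes lead.

The first route concerns *prime* instances, in which no constraint follows from the others (Li, Long, Liu, Duckham, & Both, 2015; Bessiere, Carbonnel, & Katsirelos, 2020). LGE studied their maximum size for the basic relations and several macro-relations. For $o$, $\alpha$, $\cap$ and $TPP$ they obtained a lower bound of about $n^2/4$ but no exact value. We show that the answer is $\binom n2$ for $\cap$ and $\lfloor n^2/3\rfloor$ for the other three.

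Our main contribution concerns the second route. The RCC-8 algorithm of LGE builds orders from left to right, and discards an order when another one serves at least as well for the variables not yet placed. Its tables are therefore meant to be *representative families*, in the spirit of Monien (1985) and Fomin, Lokshtanov, Panolan, and Saurabh (2016). One might hope that a better pruning rule gives much smaller tables. We prove that with the best possible rule the worst-case size is
$$\big(\Theta(n/\log n)\big)^n .$$
The lower bound uses $\mathcal O(n/\log n)$ unplaced regions to verify the exact order of $\Theta(\log n)$ long chains simultaneously. The upper bound shows that a partial solution either has many linear extensions, or has long chains in which the names of the variables can be forgotten. We also prove a lower bound of $(\Omega(n/\log^2 n))^n$ for DP that need only preserve *one* solution, as long as its pruning ignores constraints between unplaced variables.

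Hence, the running time stated by LGE is a barrier for their method. Their table bound, which is the square root of the true value, is incompatible with their correctness argument (Section 4.1). Our bounds apply to DP over orders as defined below, and do not restrict other algorithms for RCC-8.

## 2 Preliminaries

Logarithms are binary, $\log^+t=\max(0,\log t)$, and $[n]=\{1,\dots,n\}$. The notation $\mathcal O^*$ hides polynomial factors. An *order* on a set $S$ is an ordered partition of $S$ into nonempty *classes*. If $T$ is an order, then $T<K^=$ is obtained by appending $K$ as a new last class.

### 2.1 Constraint Satisfaction Problems

An instance consists of variables $V$ and binary constraints. A constraint is *non-redundant* if some assignment violates it and satisfies all the others. An instance is *prime* if all its constraints are non-redundant. We write $\mathrm{NRD}_{\{R\}}(n)$ for the largest number of constraints in a prime $n$-variable instance over the relation $R$.

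In Section 4 we represent an instance as a *network* $f$, which assigns a set of allowed basic relations to each pair of variables. Pairs that we do not mention are unconstrained.

### 2.2 Qualitative Reasoning Problems

The objects of IA are rational intervals $x=[x^-,x^+]$ with $x^-<x^+$. We need three relations:

- $o(x,y)$ means $x^-<y^-<x^+<y^+$;
- $\alpha(x,y)$ means $x^-<y^-\le x^+<y^+$;
- $\cap(x,y)$ means that $x$ and $y$ intersect.

For RCC-8 we use four predicates: contact $\mathsf C$, overlap $\mathsf O$, parthood $\le$, and non-tangential proper parthood $\ll$. We write $x<y$ if $x\le y$ and $y\not\le x$. The basic relations are the following, together with $TPP^{-1}$ and $NTPP^{-1}$.

| Relation | Meaning |
|---|---|
| $DC(x,y)$ | not $\mathsf C(x,y)$ |
| $EC(x,y)$ | $\mathsf C(x,y)$ but not $\mathsf O(x,y)$ |
| $PO(x,y)$ | $\mathsf O(x,y)$, $x\not\le y$ and $y\not\le x$ |
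| $TPP(x,y)$ | $x<y$ but not $x\ll y$ |
| $NTPP(x,y)$ | $x\ll y$ |
| $EQ(x,y)$ | $x\le y$ and $y\le x$ |

A *scenario* on $V$ interprets the four predicates on $V$ so that the following hold.

- **(A1)** $\le$ is reflexive and transitive, $\ll$ is irreflexive, $\mathsf O$ and $\mathsf C$ are symmetric, and ${\ll}\subseteq{\le}\subseteq\mathsf O\subseteq\mathsf C$.
- **(A2)** If $x\le y\ll z$ or $x\ll y\le z$, then $x\ll z$.
- **(A3)** If $x\le y$, then $\mathsf O(x,z)$ implies $\mathsf O(y,z)$, and $\mathsf C(x,z)$ implies $\mathsf C(y,z)$. If $x\ll y$, then $\mathsf C(x,z)$ implies $\mathsf O(y,z)$.

These axioms restate the RCC-8 composition table. A complete network of basic relations is realizable by regions if and only if it obeys that table (Renz & Nebel, 1999; Bodirsky & Wölfl, 2011). We therefore call a scenario on $V$ that satisfies $f$ a *solution*. A *solution on* $S\subseteq V$ is a scenario on $S$ that satisfies the constraints inside $S$.

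We construct scenarios using the following immediate consequence of the axioms.

**Observation 1.** *Take a partial order $\le$ and designate some pairs $(x',y')$ with $x'<y'$ as* strong. *Put $x\ll y$ if $x\le x'$ and $y'\le y$ for some strong pair $(x',y')$, and let $\mathsf O$ and $\mathsf C$ hold everywhere. The result is a scenario in which all incomparable pairs are in relation $PO$.*

## 3 Redundancy

We begin by completing Table 2 of LGE. We use Turán's theorem (1941): an $n$-vertex graph without $K_4$ has at most $\lfloor n^2/3\rfloor$ edges.

**Theorem 2.** *For $n\ge3$ we have $\mathrm{NRD}_{\{\cap\}}(n)=\binom n2$, and $\mathrm{NRD}_{\{R\}}(n)=\lfloor n^2/3\rfloor$ for $R\in\{o,\alpha,TPP\}$.*

*Proof.* Since $\cap$ is reflexive and symmetric, a prime instance has at most $\binom n2$ constraints. The instance with one constraint per pair is prime: assign disjoint intervals to the chosen pair, and an interval containing both to every other variable.

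Let $R\in\{o,\alpha,TPP\}$ and view a prime instance as a digraph. A directed cycle is unsatisfiable. If there is one, it is therefore the whole instance, which then has at most $n\le\lfloor n^2/3\rfloor$ constraints.

Otherwise, any $K_4$ is a transitive tournament $x_1,x_2,x_3,x_4$. We claim that $R(x_1,x_3)$ follows from the path $x_1x_2x_3x_4$ together with $R(x_1,x_4)$. For $o$ and $\alpha$, both endpoints increase strictly along the path, and $x_3^-<x_4^-\le x_1^+$, so $o(x_1,x_3)$ holds. For $TPP$ we have $x_1<x_3$, and $x_1\ll x_3$ would imply $x_1\ll x_4$. Thus there is no $K_4$, and Turán's theorem gives the upper bound.

For the lower bound, split the variables as evenly as possible into $X,Y,Z$. Impose $R$ on all $\lfloor n^2/3\rfloor$ pairs in $X\times Y$, $Y\times Z$ and $X\times Z$.

For $o$ and $\alpha$, assign $[1,10]$, $[4,13]$ and $[7,16]$ to the three parts. For $x\in X$, $y\in Y$ and $z\in Z$, each of the following changes violates only the constraint between the two changed variables:

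- $x=[2,10]$ and $y=[2,13]$;
- $y=[5,13]$ and $z=[5,16]$;
- $x=[1,8]$ and $z=[9,16]$.

For $TPP$, apply Observation 1 to the partial order with layers $X<Y<Z$ and no strong pairs. To violate only $(x,y)$ or only $(y,z)$, delete that pair from the partial order. To violate only $(x,z)$, make that pair strong. ∎

## 4 The Limits of Dynamic Programming for RCC-8

We first define the algorithms under study (Section 4.1). We then prove the lower bounds (Section 4.2) and the matching upper bound (Section 4.3).

### 4.1 Representative Tables

Fix a network $f$ on $V$ and a set $S\subseteq V$ of *placed* variables. Let $B=V\setminus S$.

A scenario *follows* an order $T$ on $S$ if two conditions hold: variables in the same class of $T$ are in relation $EQ$, and $y\le x\in S$ implies that $y\in S$ and $y$ comes no later than $x$ in $T$. In the notation of LGE, the solutions that follow $T$ are exactly the solutions of $(T<B)\circ f$.

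**Definition 3.** An order $T$ on $S$ *accepts* a scenario $h$ on $B$ if some solution $M$ follows $T$ and satisfies $M|_B=h$. We call $M$ a *witness*. A set of orders on $S$ is *representative* if every scenario accepted by some order on $S$ is accepted by a member of the set.

**Definition 4.** A *scheme* assigns a table $R_f(S)$ of orders on $S$ to every network $f$ and every $S\subseteq V$. The table $R_f(\emptyset)$ consists of the empty order. Every other stored order has the form $T<K^=$ with $T\in R_f(S\setminus K)$. The *size* of a scheme is the largest $|R_f(S)|$ over all $n$-variable networks. A scheme is

- *representative* if all its tables are representative;
- *complete* if, whenever $f$ is satisfiable, some solution follows an order in $R_f(V)$;
- *local* if $R_f(S)$ does not depend on the constraints inside $V\setminus S$.

Every representative scheme is complete. We do not limit the time spent choosing which orders to keep. The next lemma explains why representative tables support DP.

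**Lemma 5.** *Suppose that an order on $S$ with last class $K$ accepts $h$, and that $\mathbf T$ is representative for $S\setminus K$. Then $T<K^=$ accepts $h$ for some $T\in\mathbf T$.*

*Proof.* Let $M$ be a witness. Deleting the last class gives an order that accepts $M|_{K\cup B}$, so some $T\in\mathbf T$ also accepts $M|_{K\cup B}$. Any witness for this agrees with $M$ on $K\cup B$, and hence follows $T<K^=$. ∎

The recurrence of LGE defines a scheme. The proof of their Lemma 19 asserts that whatever a discarded order accepts is also accepted by the order that replaces it. By Lemma 5 and induction, this would make the scheme representative. Their Lemma 20 bounds its size by $\mathcal O^*((cn/\log n)^{n/2})$. A simple example shows that these assertions cannot both hold, so their Theorem 21 is not established by the proof given.

**Example 6.** Let $S=\{a_1,\dots,a_k\}$ and $B=\{b_1,\dots,b_k\}$. Impose $\{NTPP,NTPP^{-1}\}$ between any two variables of $S$, and impose $TPP(a_i,b_i)$ for all $i$. For a linear order $\pi$ on $[k]$, let $h_\pi$ arrange $B$ as a $\ll$-chain according to $\pi$.

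Ordering $S$ according to $\pi$ accepts $h_\pi$. Indeed, apply Observation 1 to the partial order generated by the two chains and the pairs $(a_i,b_i)$, making the pairs inside each chain strong.

No other order accepts $h_\pi$, since $a_j\ll a_i\le b_i\ll b_j$ contradicts $TPP(a_j,b_j)$. A representative table thus contains at least $(n/2)!\ge(n/(2e))^{n/2}$ orders.

### 4.2 Lower Bounds

Example 6 is a fooling set argument (see Kushilevitz & Nisan, 1997) that spends half of the variables on $B$. To reach $(cn/\log n)^n$ we will spend only $\mathcal O(n/\log n)$. We therefore split $S$ into $\Theta(\log n)$ chains and let each unplaced variable work on many chains at once.

Two devices make this possible. First, the constraint $\{PO,NTPP\}$ turns $x\le y$ into $x\ll y$. This lets a scenario on $B$ test that a segment of a chain avoids a given colour. Second, we choose the sets of chains served by two interacting variables to meet in exactly one element, as in the unique disjointness problem (Razborov, 1992). This keeps tests on different chains from interfering.

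**Parameters.** Let $w=2r-1\ge3$ and $\beta\ge w$. A *type* is an $r$-element subset of $[w]$. Each $i\in[w]$ belongs to $q=\binom{2r-2}{r-1}$ types, and there are at most $2q$ types in total. Put $\ell=q\beta$. For a type $a$ containing $i$, define
$$a^i=([w]\setminus a)\cup\{i\}.$$
The map $a\mapsto a^i$ is an involution on the types containing $i$, and $a\cap a^i=\{i\}$.

**Placed variables.** Let $S=S_1\cup\dots\cup S_w$. The set $S_i$ contains $q+1$ *dividers* $d_{i,0},\dots,d_{i,q}$. It also contains $\ell$ *items* $x_{i,a,\gamma}$, one for each type $a\ni i$ and each *colour* $\gamma\in[\beta]$.

A *layout* of $S_i$ is a linear order in which the dividers appear in the stated order, and each of the $q$ *blocks* between consecutive dividers contains one item of every colour. There are
$$(q!)^\beta(\beta!)^q\ge(\ell/e^2)^\ell$$
layouts. Given a layout, let $\mathrm{next}(x)$ be the cyclic successor of the item $x$ within its block.

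The *profile* of a layout records, for every $a\ni i$ and $\gamma$, how many items $x$ of type $a$ have $\mathrm{next}(x)$ of colour $\gamma$. It consists of $\ell$ nonnegative integers with sum $\ell$, so there are at most $4^\ell$ profiles. (Cygan et al. (2017) similarly exploit that histograms are cheap to fix.) Fix a most frequent profile, and let $\mathcal L_i$ be the set of layouts that have it. Then
$$|\mathcal L_i|\ge(\ell/30)^\ell. \tag{1}$$

**Unplaced variables.** The set $B$ contains

- variables $z_{a,\gamma}$ and $u_{a,\gamma}$ for each type $a$ and colour $\gamma$;
- variables $p_d$ and $v_d$ for each divider $d$;
- $\beta$ *testers* of each type.

For $x=x_{i,a,\gamma}$ write $z(x)=z_{a,\gamma}$ and $u(x)=u_{a,\gamma}$. Since there are $w(q+1)\le2\ell$ dividers, we have
$$|S|+|B|\le(w+12)\ell. \tag{2}$$

For every $i$ and $a\ni i$, give the $\beta$ testers $y$ of type $a^i$ colours $\chi_i(y)$, with the multiplicities that the fixed profile of $S_i$ records for $a$. For each layout in $\mathcal L_i$ we can then fix an injection $x\mapsto y(x)$ from the items of $S_i$ to the testers with the following property. If $x$ has type $a$, then $y(x)$ has type $a^i$, and $\chi_i(y(x))$ is the colour of $\mathrm{next}(x)$.

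**The network.** The network $f$ consists of the following constraints. None lies inside $B$.

- **(F1)** $\{TPP,TPP^{-1}\}$ between any two variables of the same $S_i$.
- **(F2)** $TPP(x,z(x))$ and $PO(x,u(x))$ for every item $x$.
- **(F3)** $TPP(d,p_d)$ and $\{PO,TPP\}(d,v_d)$ for every divider $d$.
- **(F4)** $\{PO,NTPP\}(x,y)$ whenever $y$ is a tester whose type contains $i$, and $x\in S_i$ is an item of colour $\chi_i(y)$.

**The scenarios.** Let $\Lambda\in\mathcal L_1\times\dots\times\mathcal L_w$. Form a digraph with an arc from each variable of $S_i$ to the following one in $\Lambda_i$, and with all arcs $x\to z(x)$ and $d\to p_d$. For every item $x$, with left divider $d$ and right divider $d'$, add

- **(H1)** $p_d\to u(x)$;
- **(H2)** $z(x)\to v_{d'}$;
- **(H3)** $z(x)\to y(x)\to v_d$, unless $x$ is last in its block.

The digraph is acyclic. Let $\le$ be reachability. Declare strong the pairs in (H2), and those pairs $(x,y)$ in (F4) for which $x\le y$. Observation 1 gives a scenario $M_\Lambda$, and we put $h_\Lambda=M_\Lambda|_B$.

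**Lemma 7.** *$M_\Lambda$ is a solution of $f$, and some order on $S$ accepts $h_\Lambda$.*

*Proof.* No arc leads from $B$ to $S$, so $M_\Lambda$ follows the concatenation of the layouts. It remains to check the constraints.

Every strong pair ends in a tester or in some $v_d$, and only variables of these two kinds are reachable from there. This gives (F1) and the $TPP$ constraints in (F2) and (F3). The constraints (F4) hold by the choice of strong pairs.

Let $x\in S_i$ be an item with left divider $d$. The variables of $S_i$ below $u(x)$ are those up to $d$. Hence $PO(x,u(x))$ holds.

Finally, suppose that $d\ll v_d$ for a divider $d\in S_i$. This is caused by a strong pair, and there are two cases.

If the pair comes from (H2), then $d\le z(x)$ for an item $x$ in the block that ends at $d$. But the variables of $S_i$ below $z(x)$ are those up to $x$, a contradiction.

Otherwise $d\le x'\le y\le v_d$, where $y$ is a tester and $x'\in S_i$ is an item of colour $\chi_i(y)$. Then $y=y(x)$ for a non-last item $x$ in the block that begins at $d$. Let $b$ be the type of $y$, so $i\in b$. Every arc into $y$ starts at some $z(\tilde x)$, where $\tilde x\in S_j$ and $y(\tilde x)=y$. This item $\tilde x$ has type $b^j$, so $z(\tilde x)$ lies above a variable of $S_i$ only if $i\in b^j$. Since $b\cap b^j=\{j\}$, this requires $j=i$, and then $\tilde x=x$ by injectivity.

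Consequently $d\le x'\le x<\mathrm{next}(x)$. Thus $x'$ and $\mathrm{next}(x)$ are distinct items of the same colour in one block, again a contradiction. ∎

**Lemma 8.** *Every solution of $f$ that induces $h_\Lambda$ on $B$ orders each $S_i$ according to $\Lambda_i$.*

*Proof.* By (F1), the solution orders $S_i$ linearly. Let $x$ be an item whose block in $\Lambda_i$ lies between $d$ and $d'$.

If $x\le d$, then $x\le p_d\le u(x)$, contradicting (F2). If $d'\le x$, then $d'\le z(x)\ll v_{d'}$, contradicting (F3). Thus $d<x<d'$.

Suppose that $x$ is not last in its block, and that $\mathrm{next}(x)\le x$. Then $\mathrm{next}(x)\le z(x)\le y(x)$, and (F4) gives $\mathrm{next}(x)\ll y(x)$. Hence
$$d\le\mathrm{next}(x)\ll y(x)\le v_d,$$
contradicting (F3). So $x<\mathrm{next}(x)$, and the whole order is determined. ∎

**Theorem 9.** *There is a constant $c_1>0$ such that, for all sufficiently large $n$, every representative scheme for RCC-8 has size at least $(c_1n/\log n)^n$.*

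*Proof.* Let $w$ be the largest odd integer not exceeding $\frac12\log n$, so that $q\le\sqrt n$. Put $\beta=\lfloor n/((w+12)q)\rfloor$. For large $n$ we have $\beta\ge w$, $\ell\ge n/\log n$, and $w\ell=n-\mathcal O(n/\log n)$.

By (2) the construction uses at most $n$ variables. Add the remaining ones to $B$, unconstrained and isolated in the digraph.

By Lemma 7, a representative table accepts every $h_\Lambda$. By Lemma 8, no order accepts $h_\Lambda$ for two different $\Lambda$. By (1), the logarithm of the number of choices of $\Lambda$ is at least
$$w\ell\log(\ell/30)\ge n\log(n/\log n)-\mathcal O(n).\qquad∎$$

In particular, comparing all pairs of orders in such a table, as the pruning step of LGE does, is slower than exhaustive search.

One could try to escape Theorem 9 by giving up representative tables and reaching a solution through other prefixes. For local schemes this gains at most one more logarithm in the base. The setting resembles the priority models of Alekhnovich et al. (2011).

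**Theorem 10.** *There is a constant $c_2>0$ such that, for all sufficiently large $n$, every local and complete scheme for RCC-8 has size at least $(c_2n/\log^2n)^n$.*

*Proof.* Take $g=\lfloor\log n\rfloor$ disjoint copies $(S^j,B^j)$ of the network in Theorem 9, each on $n'=\lfloor n/g\rfloor$ variables. Each copy has $Q\ge(c_1n'/\log n')^{n'}$ choices of layouts. Add $NTPP(x,y)$ for all $x\in S^j$ and $y\in B^{j'}$ with $j\ne j'$, and pad with unconstrained variables. Call this network $f$.

For $\boldsymbol\Lambda=(\Lambda^1,\dots,\Lambda^g)$, obtain $f_{\boldsymbol\Lambda}$ by also imposing $h_{\Lambda^j}$ on $B^j$ for every $j$. This network is satisfiable. To see this, unite the digraphs and strong pairs of the copies, and add the new $NTPP$ pairs as strong arcs. A path that uses a new arc starts and ends in different copies, so nothing changes within a copy.

By completeness, some solution of $f_{\boldsymbol\Lambda}$ follows an order $T\in R_{f_{\boldsymbol\Lambda}}(V)$. Let $T'$ be the longest sequence of initial classes of $T$ that avoids $\bigcup_jB^j$, and let $S'$ be its set of variables. By Definition 4 and locality,
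$$T'\in R_{f_{\boldsymbol\Lambda}}(S')=R_f(S').$$

The next class of $T$ meets some $B^j$, so $S'$ contains $S^{j'}$ for every $j'\ne j$. By Lemma 8, the triple $(T',j,\Lambda^j)$ determines $\boldsymbol\Lambda$. Therefore
$$Q^g\le gQ\sum_{S'\subseteq V}|R_f(S')|,$$
and some table has size at least $Q^{g-1}/(g2^n)$. The claim follows since $(g-1)n'=n-\mathcal O(n/\log n)$ and $n'/\log n'=\Omega(n/\log^2n)$. ∎

### 4.3 A Matching Upper Bound

We now show that Theorem 9 is tight. As a road map, we first restrict attention to minimal solutions and show that they have, in total, few linear extensions. This bounds the number of minimal solutions with few variables in long chains. We handle the others by forgetting the names in their long chains.

Write $N\subseteq M$ if each of the four predicates of $N$ is contained in the corresponding predicate of $M$. *Minimal* refers to this inclusion. A *down-set* is a set $D$ such that $x\le y\in D$ implies $x\in D$. An order on $S$ is *lean* if some minimal solution on $S$ follows it.

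The intersection of two scenarios is a scenario. On a single pair, inclusion orders each of the following lists linearly:
$$DC,\ EC,\ PO,\ TPP,\ NTPP\qquad\text{and}\qquad DC,\ EC,\ PO,\ EQ. \tag{3}$$
Suppose that on each pair, suitably oriented, two solutions use relations from a common list. Then their intersection agrees with one of them on each pair, so it is also a solution.

**Lemma 11.**

(i) *Let $M$ be a solution, $D$ a down-set of $M$, and $N\subseteq M|_D$ a solution on $D$. Replacing $M|_D$ by $N$ gives a solution.*

(ii) *The restriction of a minimal solution to a down-set is minimal.*

(iii) *If a minimal solution $N$ on $S$ follows $T$, and $M$ is any solution that follows $T$, then $N\subseteq M|_S$.*

*Proof.* For (i), only the axioms with three variables need checking. Each has a conclusion about two of the variables, and its premises place the third variable below one of these two. If both are in $D$, then so is the third, and the axiom holds because it holds in $N$. Otherwise the premises hold in $M$, so the conclusion holds in $M$, and that pair is unchanged.

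Part (ii) follows from (i). For (iii), the intersection of $N$ and $M|_S$ is a solution on $S$ by (3), so it equals $N$. ∎

A *listing* of a scenario on $S$ is a permutation of $S$ in which $x$ precedes $y$ whenever $x<y$. Let $e(N)$ be the number of listings of $N$. The next lemma needs some care, since the variables of an $EQ$-class need not be consecutive in a listing.

**Lemma 12.** *Summing over all minimal solutions $N$ on $S$, we have $\sum_Ne(N)\le2^{|S|}\,|S|!$.*

*Proof.* In a listing of $N$, mark the last variable of every $EQ$-class. It suffices to show that two minimal solutions $N,N'$ with a common marked listing are equal.

Let $t_1,t_2,\dots$ be the marked variables in order. In either solution, the union of the classes of $t_1,\dots,t_i$ is a down-set. Assume inductively that the classes of $t_1,\dots,t_{i-1}$ have the same union $D$ in both solutions, and that $N|_D=N'|_D$. Let $K$ and $K'$ be the classes of $t_i$ in $N$ and $N'$.

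Let $P$ consist of the variables outside $D$ that are listed no later than $t_i$. Then $K,K'\subseteq P$. In neither solution can we have $x<y$ with $x,y\in P$. Otherwise the marked variable in the class of $x$ would precede $y$, and thus precede $t_i$, which would put $x$ in $D$.

It follows that both solutions use the second list in (3) on pairs inside $P$. They use the first list on pairs in $D\times P$, and they agree inside $D$. Their intersection is therefore a solution on $D\cup P$.

By Lemma 11(ii), $N|_{D\cup K}$ is minimal. Hence $N\subseteq N'$ on $D\cup K$, and in particular $K\subseteq K'$. By symmetry $K=K'$, and the two solutions agree on $D\cup K$. This completes the induction. ∎

We can now prove the main counting lemma. Its first case combines greedy chain partitions, used for sorting by Cardinal, Fiorini, Joret, Jungers, and Munro (2013), with the volume argument behind the chain polytope of Stanley (1986).

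**Lemma 13.** *There is a constant $c_3$ such that the following holds for all sufficiently large $n=|V|$. Every set $\mathbf T$ of lean orders on $S$ has a subset of size at most $(c_3n/\log n)^n$ that accepts the same scenarios.*

*Proof.* Put $\lambda=n/\log n$ and $\theta=|B|/\lambda$. For every $h$ accepted by a member of $\mathbf T$, choose such a member $T_h$ and a witness $M_h$. By Lemma 11(iii) and (i), we may assume that $N_h=M_h|_S$ is minimal.

A *chain* is a set of variables that are pairwise comparable under $\le$. Partition $S$ by repeatedly removing a largest remaining chain of $N_h$. Let $\mathrm{len}(x)$ be the size of the chain containing $x$. The greedy choice ensures that, for every $t$,
$$\text{no chain has more than $t$ variables $x$ with }\mathrm{len}(x)\le t. \tag{4}$$
Define
$$\sigma=\Big\lceil\frac1n\sum_{x\in S}\log^+\frac{\lambda}{\mathrm{len}(x)}\Big\rceil,\qquad s=512(1+\theta+\sigma),\qquad L=s\lambda .$$
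There are $\mathcal O(\log n)$ possible values of $\sigma$, so it suffices to treat the scenarios $h$ with one fixed value. Call a chain of the partition *long* if it has more than $L$ variables, and let $W$ be the union of the long chains.

**Case 1: $|W|\le n/\log\log n$.** If $N_h=N_{h'}$, then $M_h$ follows $T_{h'}$, so $T_{h'}$ accepts $h$. It therefore suffices to count the different $N_h$ in this case.

Give each $x\in W$ the weight $\omega(x)=1/n$, and each other $x\in S$ the weight $\omega(x)=(L\cdot\mathrm{len}(x))^{-1/2}$. By (4), any chain has at most $L$ variables outside $W$, and the $i$th smallest value of $\mathrm{len}$ among them is at least $i$. Every chain thus has weight at most
$$1+\sum_{1\le i\le L}(Li)^{-1/2}\le3.$$

Assign to $x$ an open interval of length $\omega(x)$, starting at the largest weight of a chain strictly below $x$. These intervals lie in $[0,3]$, and $x<y$ implies that the interval of $x$ precedes that of $y$. Choose an independent uniform point of $[0,3]$ for each variable. If every point falls in its interval, then sorting the points gives a listing. Hence
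$$e(N_h)\ge|S|!\prod_{x\in S}\frac{\omega(x)}3. \tag{5}$$

For $x\notin W$ we have $1/\omega(x)\le s\lambda\cdot2^{-\frac12\log^+(\lambda/\mathrm{len}(x))}$. For $x\in W$ we have $1/\omega(x)=\lambda\log n$, and $(\log n)^{|W|}\le2^n$. Moreover, $\lambda^{|S|}\le\lambda^n2^{-\theta n/2}$ for large $n$. Together these give
$$\prod_{x\in S}\frac1{\omega(x)}\le 2^n s^n\lambda^n\,2^{-(\theta+\sigma-1)n/2}=2^{\mathcal O(n)}\lambda^n,$$
because $s\,2^{-(\theta+\sigma)/2}$ is bounded by an absolute constant. By (5) and Lemma 12, there are at most $2^{\mathcal O(n)}\lambda^n$ different $N_h$.

**Case 2: $|W|>n/\log\log n$.** List each chain of the partition in nondecreasing order. Each variable of $S$ then has a *position*, consisting of the number of its chain and its index in that chain. The *skeleton* of $h$ records

1. the sequence of chain sizes;
2. the name of the variable at each position outside the long chains;
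3. the order $T_h$, as an order on positions;
4. the basic relation in $M_h$ from each position in a long chain to every position and to every variable of $B$.

Suppose that $h$ and $h'$ have the same skeleton. They then have the same set $W$. Let $\pi$ be the permutation of $V$ that fixes $V\setminus W$ and sends the variable at each position for $h$ to the variable at that position for $h'$.

The scenario $\pi(M_h)$ agrees with $M_{h'}$ on all pairs that meet $W$, and with $M_h$ on all other pairs. It is therefore a solution. It induces $h$ on $B$ and follows $\pi(T_h)=T_{h'}$. So one order per skeleton suffices, and it remains to count skeletons.

Item 1 has at most $2^n$ possibilities. Given item 1, item 2 has at most $n^{n-|W|}$. Item 3 is an interleaving of the chains together with a choice of ties. By the standard bound on multinomial coefficients, it has at most
$$2^n\prod_{x\in S}\frac n{\mathrm{len}(x)}\le(2\log n)^n\,2^{\sigma n}\le(2\log n)^n\,n^{|W|/4}$$
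possibilities. The last step uses $|W|\log n>L\log n=sn\ge4\sigma n$.

For item 4, fix a long chain $X$ and write $|X|=t\lambda$, so that $t>s$. For any variable $y$, each of the six conditions
$$x\le y,\quad x\ll y,\quad y\le x,\quad y\ll x,\quad\mathsf O(x,y),\quad\mathsf C(x,y)$$
defines a segment of $X$ by (A1)–(A3). The first two segments are initial and the other four are final. Their six lengths determine all relations between $X$ and $y$.

As $y$ moves up a chain $Y$, each length changes monotonically, in a direction fixed by the axioms. The sequence of its values thus has at most $\binom{|X|+|Y|}{|Y|}$ possibilities, and
$$\log\binom{|X|+|Y|}{|Y|}\le|Y|\log\Big(e+\frac{e|X|}{|Y|}\Big)\le|Y|\Big(3+\log t+\log^+\frac\lambda{|Y|}\Big).$$
For $y\in B$ each length has at most $n+1$ values, and $|B|\log(n+1)\le2\theta n$. Summing over all chains $Y$ and over $B$, the logarithm of the number of possibilities for $X$ is at most
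$$6n(3+\log t+\sigma+2\theta)\le\frac{tn}4=\frac{|X|\log n}4 .$$
Here we used $t>512(1+\theta+\sigma)$, and $6\log t\le t/8$ for $t\ge512$. Item 4 therefore has at most $n^{|W|/4}$ possibilities.

Altogether, the number of skeletons is at most
$$\Big(4n\log n\cdot n^{-1/(2\log\log n)}\Big)^n,$$
which is less than $\lambda^n$ for large $n$. ∎

We finish by checking that these subsets can be chosen within the recurrence.

**Theorem 14.** *RCC-8 has a local representative scheme of size at most $(c_3n/\log n)^n$ for all sufficiently large $n$. Consequently, the optimal size of a representative scheme is $(\Theta(n/\log n))^n$.*

*Proof.* Let $f_S$ be $f$ with the constraints inside $V\setminus S$ removed. A table on $S$ that is representative for $f_S$ remains representative when any constraints inside $V\setminus S$ are added, since these only restrict $h$. We construct, by induction on $|S|$, tables of lean orders that are representative for $f_S$. The case $S=\emptyset$ is trivial.

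For $S\ne\emptyset$, work in the network $f_S$. The earlier tables $R_f(S\setminus K)$ are representative for this network by the preceding remark. Let $\mathbf T$ consist of all lean orders $T<K^=$ with $\emptyset\ne K\subseteq S$ and $T\in R_f(S\setminus K)$. We claim that $\mathbf T$ is representative.

Suppose that some order accepts $h$, and choose one whose last class $K$ is as small as possible. By Lemma 5, $T<K^=$ accepts $h$ for some $T\in R_f(S\setminus K)$. Since $T$ is lean, Lemma 11(iii) and (i) give a witness $M$ whose restriction to $S\setminus K$ is minimal.

Replace $M|_S$ by a minimal solution $N\subseteq M|_S$, using Lemma 11(i). This changes nothing inside $S\setminus K$, which remains a down-set. If $K$ split into several $EQ$-classes, the new solution would follow an order with a smaller last class, contrary to the choice of $K$. Hence $N$ follows $T<K^=$, so this order is lean. This proves the claim.

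Let $R_f(S)$ be a smallest subset of $\mathbf T$ that accepts the same scenarios, with ties broken lexicographically. It depends only on $f_S$, and Lemma 13 bounds its size. The final statement follows from Theorem 9. ∎

## 5 Concluding Remarks

We have determined the optimal size of representative tables for RCC-8 up to a factor $2^{\mathcal O(n)}$. Three questions remain.

First, can tables of this size be computed in comparable time? Our pruning rule takes a smallest representative subset, and we have not shown how to find one quickly.

Second, what is the optimal size for RCC-5? Our lower bound depends on the distinction between $TPP$ and $NTPP$, so the two calculi may well differ.

Third, for schemes that are only local and complete, Theorems 10 and 14 place the optimal size between $(\Omega(n/\log^2n))^n$ and $(\mathcal O(n/\log n))^n$. Which power of the logarithm is correct? Whatever the answer, a scheme with single exponential tables must use the constraints between variables that it has not yet placed.
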